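# The Number of Stations Needed to Identify Locational Bike-Sharing Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the locational demand model of Xu, Yan, Goh and Jaillet, riders arrive at $L$ known locations with unknown weights, and the operator sees only bookings and bike availability. We ask how few stations suffice to identify the weights. Distances are Euclidean, stations may be placed anywhere, and every availability pattern is observed. Suppose first that riders take the nearest available bike within a fixed common radius. For $L$ independent locations drawn from a bounded density on a square, the expected minimum number of stations has order $L^{2/5}/(\log L)^{1/5}$. We determine this order in every dimension, uniformly in the radius. In the plane, the threshold rises to $\sqrt L$ if stations are placed before the locations are seen, and the worst sets of locations need order $L$ stations. Under multinomial logit choice in dimension at least two, the answer is exact and does not depend on the locations: $M$ stations of capacity $K$ can identify the weights if and only if $L\le MK(K+1)^{M-1}$.

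*Key words:* locational demand model, bike-sharing, identifiability, station placement, distance rankings.

## 1. Introduction

A booking shows where a rider found a bike. It does not show where she started. Xu et al. (2023) infer starting points by placing unknown weights on $L$ candidate locations, and they give a rank condition under which bookings identify those weights. They then remark that, when choices depend only on distances, identification requires at least $L$ distinct bike locations across all observed patterns.

That count is correct for a single pattern. When availability varies, however, one station supplies many equations, because its bookings depend on which other stations are empty. Their own Theorem 2, on a line, already lets the rider locations outnumber the stations. How many stations are really needed?

For riders who take the nearest available bike, the obvious counts do not settle the question. In the plane, $M$ stations produce $O(M^4)$ distance rankings but only $O(M^3)$ linearly independent equations. These counts give lower bounds of order $L^{1/4}$ and $L^{1/3}$. For random locations, neither is the answer.

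Our main result is that, for a fixed radius and a bounded density, the expected number of stations has order $L^{2/5}/(\log L)^{1/5}$. The lower bound comes from pairs of nearby riders that no layout can tell apart all at once. The upper bound must do more than give the riders different rankings, since in the plane different rankings need not give identifiable weights. We build a layout on which the weights can be solved for one at a time. Table 1 lists this result and three companions.

**Table 1. Stations needed for $L$ locations in the unit square, with all patterns observed.** The consideration radius is fixed and common to all riders.

| Choice model | Rider locations | Station placement | Stations |
|---|---|---|---|
| Distance ranking | independent, bounded density | optimized | $\Theta\big(L^{2/5}/(\log L)^{1/5}\big)$ in expectation |
| Distance ranking | independent, bounded density | independent of the locations | threshold $\sqrt L$ |
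| Distance ranking | worst case | optimized | $\Theta(L)$ |
| Logit, one dock per station | any | almost any | $\log_2L-\log_2\log_2L+O(1)$ |

These are statements about identification from exact choice probabilities. They do not bound the number of bookings needed for accurate estimation.

Section 2 reviews earlier work. Section 3 sets up the model and states the results, Section 4 describes the placement procedure, and Section 5 concludes. Proofs are in the appendix.

## 2. Literature Review

Kabra et al. (2019) and He et al. (2021) estimate structural models of bike-sharing demand in which availability drives substitution. Closest to our work is Xu et al. (2023), whose May 2023 version we follow. They take the stations as given and prove the rank criterion used below. They also show that distinct distance rankings suffice on a line, and note that this fails in higher dimensions. Beyond their remark, we know of no study of the minimum number of stations.

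That choice probabilities need not determine a distribution over rankings is classical (Fishburn 1998, Turansick 2022). Good and Tideman (1977) and Skala (2009) count Euclidean distance rankings. Solving for one weight at a time is related to the signature condition of Farias et al. (2013) and to the peeling decoder of Luby et al. (2001). For logit mixtures, Grün and Leisch (2008) and Fox et al. (2012) give identification conditions through variation in covariates. In our setting the stations stay fixed and only their inventories vary.

The closest geometric problem is to separate $N$ random points in a square by lines. Alon et al. (2003) show that this takes $\Theta(N^{2/3}/(\log N)^{1/3})$ lines. Har-Peled and Jones (2017) also study it, and we borrow their idea of laying a grid and then repairing collisions. Our problem differs in two ways. The available lines are the bisectors of $M$ points, so they cannot be chosen independently. We also need a matrix of full rank, which separation does not provide. To gain the logarithmic factor we adapt the random universal sets of Alon et al. (2009). Our lower bound uses the double-sampling idea of Vapnik and Chervonenkis (1971).

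## 3. Model and Preliminaries

**Riders and Stations.** Let $\mathcal L\subset\mathbb R^d$ be a set of $L$ distinct rider locations, called riders for short. A *layout* is a finite set $\mathcal M\subset\mathbb R^d$ of stations. A *pattern* $S\subseteq\mathcal M$ lists the stations that have a bike. We write $|\cdot|$ for Euclidean length and $B(y,\delta)$ for a closed ball.

In the distance-ranking model, a rider at $x$ takes the nearest station of $S$ if it lies within the consideration radius $\bar r\in(0,\infty]$. Otherwise she leaves. Ties are split equally. Let $p_{x,s,S}$ be the probability that she takes station $s$.

**Identification.** A layout *identifies* $\mathcal L$ if the vectors
$$(p_{x,s,S})_{x\in\mathcal L},\qquad s\in S\subseteq\mathcal M,$$
span $\mathbb R^{\mathcal L}$. Suppose every pattern occurs a positive fraction of the time. By Theorem 1 of Xu et al. (2023), spanning is then sufficient for the weights to be identifiable, and it is necessary when all weights are positive. The *station number* $\kappa(\mathcal L)$ is the least size of an identifying layout. Placing a station at every rider shows that $\kappa(\mathcal L)\le L$.

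The *signature* of $x$ is the vector of signs of $|x-s|^2-|x-s'|^2$ and $|x-s|^2-\bar r^2$, over all stations $s,s'$. Riders with the same signature behave identically. An identifying layout must therefore give different riders different signatures.

**Example 1 (Signatures and Identification).** Let $\bar r=\infty$. Three non-collinear stations divide the plane into six sectors, one for each ranking. Put a rider inside each sector. The rider with ranking $(1,2,3)$ is the only one who takes station 2 under pattern $\{2,3\}$ but not under $\{1,2,3\}$. The other riders are symmetric, so three stations identify six locations.

Now take stations $(\pm1,2)$ and $(5,\pm1)$, and riders $(\pm0.1,\pm0.1)$. The four signatures differ. Yet each choice probability depends on only one of the rider's two coordinates. Moving weight equally from one diagonal pair to the other is therefore invisible.

### 3.1. The Distance-Ranking Model

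For $t\ge2$ define
$$\phi(t)=\big(t^{2d-1}\log t\big)^{-1/(2d+1)},$$
and set $\phi(t)=\phi(2)$ for $t<2$. This function is non-increasing.

**Theorem 1 (Station Number).** *Let $d\ge1$, and let $\mathcal L$ consist of $L\ge2$ independent points from a density $f\le\bar f$ on $[0,1]^d$. Put $n=\max\{2,\,L\min(\bar r,1)^d\}$. There are constants $c,C>0$, depending only on $d$ and $\bar f$, such that*
$$c\,L\,\phi(n)\ \le\ \mathbb E\,\kappa(\mathcal L)\ \le\ C\,L\,\phi(n).$$
*In particular, for $d=2$ and fixed $\bar r$, $\ \mathbb E\,\kappa(\mathcal L)=\Theta\big(L^{2/5}/(\log L)^{1/5}\big)$.*

For roughly uniform demand, $n$ measures the number of rider locations within walking distance of a rider. In the plane, one station is then needed for about every $(n^3\log n)^{1/5}$ locations. A linear number of stations is required exactly when $n$ stays bounded.

A heuristic explains the exponent. With $M^4$ signatures, about $L^2/M^4$ pairs of riders collide by chance. Positioning $M$ stations offers about $M\log M$ useful bits with which to avoid collisions. Equating the two gives $M^5\log M\approx L^2$. The next result makes the lower bound precise, with no assumption on the density.

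**Proposition 1.** *There is $c=c(d)>0$ with the following property. Let $\mathcal L$ consist of $N\ge2$ independent points from any atomless distribution on $\mathbb R^d$, and let $\bar r$ be arbitrary. If $1\le M\le c\,N\phi(N)$, then $\mathbb P(\kappa(\mathcal L)\le M)\le N^{-M}$.*

Theorem 1 lets the operator look at the locations before placing stations. Without that option the exponent is larger.

**Theorem 2 (Layouts Chosen in Advance).** *Fix $d\ge2$, $\bar r$, and a bounded density on $[0,1]^d$. Draw $L$ riders independently from it, and let $L\to\infty$.*

1. *If $M/L^{1/d}\to0$, any layout of at most $M$ stations chosen independently of the riders identifies them with probability tending to zero.*
2. *If $M/L^{1/d}\to\infty$, an independent homogeneous Poisson layout on $[-1,2]^d$ with $M$ stations on average identifies them with probability tending to one.*

For unfavorable locations, the linear count of Xu et al. (2023) has the right order.

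**Proposition 2 (Worst Case).** *For all $d\ge1$, $L\ge2$ and $\bar r$, some set of $L$ locations in $[0,1]^d$ has $\kappa(\mathcal L)\ge\lfloor L/2\rfloor/d$.*

### 3.2. The Multinomial Logit Model

Under logit choice the number of bikes at each station matters. A pattern is now a vector $\nu$ of non-negative integer inventories at stations $s_1,\dots,s_M$. A rider at $x_l$ takes a given bike at a non-empty station $s_j$ with probability
$$\frac{v_l(s_j)}{1+\sum_i\nu_iv_l(s_i)},\qquad v_l(s)=\exp\big(\beta_{0,l}+\beta_{1,l}|x_l-s|\big),$$
where $\beta_{0,l}\in\mathbb R$ and $\beta_{1,l}<0$ are known.

**Theorem 3 (Logit Choice).** *Let $d\ge2$. Fix any $L$ distinct locations and any such parameters. For almost every $(s_1,\dots,s_M)$ and every finite set $\mathcal N$ of patterns, the choice-probability vectors span a space of dimension*
$$\min\Big\{L,\ \sum_{\nu\in\mathcal N}\#\{j:\nu_j\ge1\}\Big\}.$$
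*Hence, if all patterns in $\{0,\dots,K\}^M$ are observed, some layout of $M$ stations identifies the weights if and only if $L\le MK(K+1)^{M-1}$. In that case almost every layout does.*

Ten single-dock stations thus identify 5,120 locations, and one station of capacity $L$ identifies $L$ locations. Xu et al. (2023) expect logit choice to have better identifiability than distance ranking. Theorems 1 and 3 quantify the difference as logarithmic against polynomial growth.

## 4. Placement Procedure

This section outlines the upper bound of Theorem 1 for $d\ge2$.

**Isolating a Rider.** Let $H(s,s')$ be the bisector of stations $s$ and $s'$. The *cell* $Z(y,s)$ is the set of points that are not strictly separated from $y$ by any bisector $H(s,s')$, $s'\in\mathcal M\setminus\{s\}$. All of these bisectors involve the same station $s$. Adding stations can only shrink a cell.

A rider $y$ is *isolated* in a set $Y\subseteq\mathcal L$ if some station $s$ satisfies
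$$|y-s|<\bar r\qquad\text{and}\qquad Z(y,s)\cap Y=\{y\}.$$
In the absence of ties, the weight of $y$ can then be computed once the weights outside $Y$ are known. So we seek a layout for which every non-empty $Y$ has an isolated rider.

**Three Kinds of Stations.** Rescale the region so that the consideration radius exceeds a suitable constant, divide it into unit cubes, and let $m=\lceil n\phi(n)\rceil$.

> **Algorithm 1. Station Placement**
>
> 1. For each cube, place stations whose bisectors form a grid of mesh $m^{-2}$. Add stations that separate the riders sharing a grid box, handling these pairs in groups.
> 2. Add an independent Poisson process of stations with intensity $2m$.
> 3. Mark the riders in the exceptional configurations (B1)–(B5) of the appendix. Give each marked rider $2d+1$ stations of its own.
> 4. Perturb the layout slightly to remove ties.

Each of the first three steps uses $O(m)$ stations per cube on average. Riders are then eliminated in three rounds. In the first round, the Poisson stations remove every small cluster that contains no very close pair. The surviving riders are sparser, so the second round can use larger cells, and it leaves only well-separated pairs. The stations of step 1 split those pairs.

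## 5. Concluding Remarks

For random locations in the plane, nearest-bike demand can be identified with far fewer stations than locations, and the order is set by close pairs of riders. Under logit choice, counting equations gives the exact answer.

Our construction places some stations very close together and may rely on patterns in which many stations are empty. Its constants are large. We do not know the station number under a minimum spacing between stations, or how many bookings a near-minimal layout needs for stable estimation.

## Appendix A: Proofs of Technical Results

Constants $c,C>0$ may change from line to line. They depend only on $d$ and $\bar f$ unless stated otherwise. We use two standard facts.

**(F1)** Any $P\ge1$ real polynomials of degree at most two in $q$ variables take at most $(100P)^q$ sign vectors in $\{-,0,+\}^P$. This follows from Theorem 6.2.1 of Matoušek (2002), after padding with zero polynomials if $P<q$. The case $q=1$ is elementary.

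**(F2)** If $N$ independent draws come from a distribution on at most $J$ classes, they fall in distinct classes with probability at most $\exp(-N(N-1)/(2J))$. By Maclaurin's inequality the uniform distribution is extremal.

By (F1), $M$ stations produce at most $J=(100M^2)^d$ signatures. The choice probabilities of a single station depend on only $M$ signs, so all choice vectors together have rank at most $M(100M)^d$. These are the two counts quoted in Section 1.

### Proof of Proposition 1

Generate the riders in two stages. First draw a pool of $N^2$ independent points, and then select $N$ of them uniformly without replacement. Condition on the pool.

Each layout of $M$ stations partitions the pool by signature into at most $J$ classes. The partition is determined by the signs of at most $N^2M^2$ quadratic polynomials in the $dM$ station coordinates. By (F1), at most $(100N^2M^2)^{dM}$ partitions arise.

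Sampling without replacement is sampling with replacement conditioned on no repeats, an event of probability at least $1/2$. For a fixed partition, (F2) therefore bounds the probability of selecting $N$ different classes by $2\exp(-N(N-1)/(2J))$. Adding stations keeps distinct signatures distinct, so a union bound gives
$$\mathbb P(\kappa(\mathcal L)\le M)\le 2\,(100N^2M^2)^{dM}\exp\Big(-\frac{N^2}{4\cdot100^dM^{2d}}\Big).$$
The hypothesis says that $N^2/M^{2d}\ge c^{-(2d+1)}M\log N$. For small $c$ it also gives $M\le N$, so the prefactor is at most $\exp(CM\log N)$ with $C$ independent of $c$. Taking $c$ small proves the claim. ∎

### Proof of Theorem 1, Lower Bound

Let $r=\min(\bar r,1)$. Divide $[0,1]^d$ into cubes of side $1/\lceil1/r\rceil\in[r/2,r]$. Any station is within distance $\bar r$ of at most $6^d$ cubes. If a layout identifies $\mathcal L$, then its stations within distance $\bar r$ of a cube $Q$ identify $\mathcal L\cap Q$. Hence
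$$\kappa(\mathcal L)\ge6^{-d}\sum_Q\kappa(\mathcal L\cap Q).$$

Given their number $N_Q$, the riders in $Q$ are independent and identically distributed. Proposition 1, together with $\kappa\ge1$ for non-empty sets, gives
$$\mathbb E[\kappa(\mathcal L\cap Q)\mid N_Q]\ge cN_Q\phi(N_Q).$$
Let $Q(l)$ be the cube containing rider $l$. Then $\sum_QN_Q\phi(N_Q)=\sum_l\phi(N_{Q(l)})$. Since $\bar f\ge1$,
$$\mathbb E N_{Q(l)}\le1+\bar fLr^d\le2\bar fn.$$
By Markov's inequality, $\mathbb E\,\phi(N_{Q(l)})\ge\frac12\phi(4\bar fn)\ge c\,\phi(n)$. Summing over $l$ finishes the proof. ∎

### Proof of Theorem 1, Upper Bound

If $n$ is bounded, the estimate follows from $\kappa\le L$. We therefore assume that $n=Lr^d$ exceeds a large constant.

Put $R=8+\sqrt d$ and dilate space by $\Gamma=\lceil R/r\rceil$. The consideration radius is now at least $R$, and the region consists of $V=\Gamma^d\le CL/n$ unit cubes. For every measurable set $E$ of $j$-tuples of points of the region,
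$$\mathbb E\,\#\{\text{ordered $j$-tuples of distinct riders in }E\}\le(\bar fn)^j\operatorname{vol}(E).\tag{EC.1}$$
With $m=\lceil n\phi(n)\rceil$ we have
$$n^2\le Cm^{2d+1}\log m.\tag{EC.2}$$
It suffices to construct an identifying layout of expected size at most $CmV$. We need three lemmas.

**Lemma EC.1 (Elimination).** *Suppose every non-empty $Y\subseteq\mathcal L$ has an isolated rider. If no rider is equidistant from two stations, the layout identifies $\mathcal L$. In any case, some layout of the same size identifies $\mathcal L$.*

*Proof.* The hypothesis is witnessed by finitely many strict inequalities. A small generic perturbation preserves them and removes all ties, so assume there are none.

Fix a station $s$ and put $a_{s'}(x)=\mathbf 1\{|x-s|<|x-s'|\}$. Then
$$p_{x,s,S}=\mathbf 1\{|x-s|\le\bar r\}\prod_{s'\in S\setminus\{s\}}a_{s'}(x).$$
On $\mathcal L$, the indicator of $Z(y,s)$ is a product of factors $a_{s'}$ and $1-a_{s'}$. Expanding it shows that $x\mapsto\mathbf 1\{|x-s|\le\bar r,\ x\in Z(y,s)\}$ lies in the span of the choice vectors.

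Suppose $v\ne0$ is orthogonal to that span. Choose $y$ isolated in the support of $v$, with witnessing station $s$. Pairing $v$ with the function above gives $v_y=0$, a contradiction. ∎

**Lemma EC.2 (Separation).** *For each unit cube $Q$ there is a random layout $\mathcal M_Q$ with $\mathbb E|\mathcal M_Q|\le Cm$ and the following properties, almost surely.*

1. *Each of its stations is at distance between $2$ and $R-1$ from every point of $Q$.*
2. *Each rider in $Q$ is strictly separated from each other rider by a bisector of two of its stations.*

*Proof.* Translate $Q$ to $[0,1]^d$, and let $\mathbf e_q$ be the coordinate vectors. We use only stations $(2a-5)\mathbf e_q$ and $(2b+5)\mathbf e_q$ with $a,b\in[-1,1]$, so property 1 holds. The bisector of these two stations is $\{z_q=a+b\}$.

On each axis, first use all
$$a\in\{0,1,\dots,m-1\}/m^2,\qquad b\in\{0,1,\dots,m\}/m.$$
The bisectors include every hyperplane $z_q=j/m^2$ with $0\le j\le m^2$. Almost surely no rider lies on one. It remains to separate the pairs $P$ of riders that share a grid box in $Q$. For this we use only the first axis.

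Let $I_P$ be the open interval between the first coordinates of the two riders. Write its length as $t_P/m^2$, and give $P$ the weight $\omega_P=\log(2/t_P)\ge\log2$. There are $m^{2d}$ boxes, each of volume $m^{-2d}$. By (EC.1) and (EC.2),
$$\mathbb E\sum_P\omega_P\le Cn^2m^{-2d}\int_0^1\!\!\int_0^1\log\frac2{|\xi-\xi'|}\,d\xi\,d\xi'\le Cm\log m.$$

Any single pair can be separated with one new station, by taking $a=0$ and $b\in I_P$. Do this for each *heavy* pair, meaning one with $\omega_P>\frac14\log m$.

In each slab $i/m<z_1<(i+1)/m$, pack the other pairs greedily into groups of total weight at most $\frac12\log m$. All but at most one group per slab has weight above $\frac14\log m$. The heavy pairs and the groups together number at most $m+4\sum_P\omega_P/\log m$, which has expectation at most $Cm$. Each group has at most $\log m$ pairs.

Now add as values of $a$ the points of an independent Poisson process $A$ of intensity $m^2$ on $[0,2/m]$. This costs $2m$ stations on average. Fix a group $G$ in slab $i$. For $0\le h<m$, put $b_h=i/m-h/m^2$. Let $E_h$ be the event that $A$ meets $I_P-b_h$ for every $P\in G$. These intervals lie in $[0,2/m]$. If $E_h$ occurs, the single new value $b=b_h$ separates every pair in $G$.

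Increasing events in independent variables are positively correlated (Harris 1960). Hence
$$\mathbb P(E_h)\ge\prod_{P\in G}(1-e^{-t_P})\ge\prod_{P\in G}\frac{t_P}2\ge m^{-1/2}.$$
Each $I_P$ lies in one grid interval, say the one with index $j_P$. The events $E_h$ and $E_{h'}$ depend on disjoint sets of grid intervals unless $h-h'=j_P-j_{P'}$ for some $P,P'\in G$. We can therefore select greedily at least $m/|G|^2$ mutually independent events $E_h$. The probability that none occurs is at most $\exp(-\sqrt m/\log^2m)$.

If none occurs, separate the pairs of $G$ one by one. The expected cost of a group is at most
$$1+(\log m)\exp(-\sqrt m/\log^2m)\le C.$$
This proves the lemma. ∎

For $d=1$ the theorem follows already. Use the layout $\bigcup_Q\mathcal M_Q$. Given $Y$, let $y$ be its leftmost rider, lying in a cube $Q$. A bisector from $\mathcal M_Q$ that separates $y$ from the next rider of $Y$ separates it from all the others. So $y$ is isolated, and Lemma EC.1 applies.

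From now on $d\ge2$. Call two points at distance less than $\tau$ a *$\tau$-pair*. Call a non-empty finite set *$\tau$-admissible* if it has no $\tau$-pair, or if it has exactly one $\tau$-pair and at least three points.

**Lemma EC.3 (Random Cells).** *Let $\Pi$ be a homogeneous Poisson process of intensity at least $2m$ on a region containing $B(y,R)$ for every fixed point $y$ below.*

*(a) Let $0<\tau\le\delta\le1/m$, and let $D$ be a fixed $\tau$-admissible set of at most $j$ points. With probability at least*
$$1-\exp\big(-c_j\,m\,(m\tau)(m\delta)^d\big),$$
*there are $y\in D$ and $s\in\Pi$ with $|y-s|\le4$, $Z(y,s)\subseteq B(y,\delta)$ and $Z(y,s)\cap D=\{y\}$. Here $c_j>0$ depends only on $j$ and $d$.*

*(b) Fix $y$ and $s$ with $1\le|y-s|\le R-1$, and let $0<\delta\le1$. In the layout $\Pi\cup\{s\}$, we have $Z(y,s)\subseteq B(y,\delta)$ with probability at least $1-(d+1)e^{-cm\delta}$.*

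*Proof.* We begin with two geometric observations.

*Bisectors near $y$.* A hyperplane missing $y$ has a unique form $\{z:(z-y)\cdot u=t\}$ with $|u|=1$ and $t>0$. For a set $U$ of directions and $\theta>0$, let $W(s,U,\theta)$ be the set of $s'$ whose bisector with $s$ has $u\in U$ and $t<\theta$.

Such a point is the reflection $s'=s+2hu$, where $h=t-(s-y)\cdot u$. Polar coordinates about $s$ give
$$\operatorname{vol}W(s,U,\theta)=2^d\int_0^\theta\!\!\int_U|t-(s-y)\cdot u|^{d-1}\,du\,dt.$$
Suppose $|s-y|\ge1$ and $U$ has spherical measure at least $\eta$. The directions with $|h|\le\zeta$ lie in a slab of width at most $2\zeta$. For some $\zeta=\zeta(\eta,d)>0$, they have measure at most $\eta/2$. Hence
$$\operatorname{vol}W(s,U,\theta)\ge c(\eta,d)\,\theta.\tag{EC.3}$$
Reflection in the hyperplane moves $y$ by $2t$, so every $s'\in W(s,U,\theta)$ satisfies
$$\big||s'-y|-|s-y|\big|<2\theta.\tag{EC.4}$$
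Disjoint sets of directions give disjoint sets $W$.

*Enclosing $y$.* Let $u_0^*,\dots,u_d^*$ be the unit vertices of any regular simplex centered at the origin. Then $\max_i z\cdot u_i^*\ge|z|/d$ for all $z$. The caps $U_i^*=\{u:|u-u_i^*|<1/(2d)\}$ are disjoint. If $u_i\in U_i^*$ for each $i$, then $\max_i z\cdot u_i\ge|z|/(2d)$. So if each of the $d+1$ sets $W(s,U_i^*,\delta/(2d))$ contains a station, then $Z(y,s)\subseteq B(y,\delta)$.

Part (b) follows from this observation, (EC.3), (EC.4) and a union bound.

For part (a), choose $\gamma=\gamma(j,d)\le1/(2d)$ so small that at least half of all directions $u$ satisfy
$$|(z-z')\cdot u|\ge\gamma\tau\quad\text{whenever } z,z'\in D \text{ and } |z-z'|\ge\tau.$$
Order $D$ along such a direction. If $D$ has at least three points, its lowest two and its highest two cannot both be the unique $\tau$-pair. By admissibility, after possibly replacing $u$ by $-u$, some $y\in D$ satisfies
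$$(z-y)\cdot u\ge\gamma\tau\quad\text{for all }z\in D\setminus\{y\}.\tag{EC.5}$$
Thus at least a quarter of all directions satisfy (EC.5) for some $y$. Cover the sphere by boundedly many caps of radius $1/(2d)$ and apply the pigeonhole principle. We obtain one point $y$, one cap $U_0^*$, and a set $U_0\subseteq U_0^*$ of measure at least $\eta(j,d)>0$ on which (EC.5) holds. Complete the center of this cap to a regular simplex.

A station $s$ has the required cell if there are stations in $W(s,U_0,\gamma\tau)$ and in each $W(s,U_i^*,\delta/(2d))$, $1\le i\le d$. The first of these bisectors separates $y$ from the rest of $D$. Together they confine the cell to $B(y,\delta)$.

By thinning, $\Pi$ contains two independent Poisson processes $\Pi_1,\Pi_2$ of intensity $m$. Divide $\{z:1\le|z-y|<4\}$ into $m$ concentric shells of width $3/m$. With probability at least $c$, the middle third of a given shell contains a point of $\Pi_1$. Let $s$ be the one nearest to $y$.

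By (EC.4), the $d+1$ disjoint sets $W$ above lie in that shell. By (EC.3) and $m\tau\le m\delta\le1$, they all meet $\Pi_2$ with probability at least $c_j(m\tau)(m\delta)^d$. The $m$ shells give independent trials, which proves (a). ∎

We now complete the proof of the theorem.

*The layout.* Take all the layouts $\mathcal M_Q$, and an independent Poisson process $\Pi$ of intensity $2m$ on $[-R,\Gamma+R]^d$. Their total expected size is at most $CmV$.

Fix $\epsilon=1/(10(d+1)^3)$ and an integer $k=k(d)$ with $(k-1)\epsilon\ge2d+2$. Define
$$\delta_1=m^{-1-1/(2d)-\epsilon},\qquad\delta_2=m^{-1-(d+2)\epsilon},\qquad\delta_3=m^{-1+\epsilon},$$
$$\tau_1=m^{-3/2+(d+1)\epsilon},\qquad\tau_2=m^{-2+(d+1)^2\epsilon}.$$
For large $m$ we have $\tau_2\le\tau_1\le\delta_1\le\delta_2$ and $k^2\delta_2\le1/m\le\delta_3\le1$. Also
$$m(m\tau_i)(m\delta_i)^d=m^\epsilon\qquad(i=1,2).\tag{EC.6}$$
From (EC.2) and $d\ge2$,
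$$n\delta_1^d\le Cm^{-\epsilon},\qquad n^2\tau_1^d\delta_2^d\le Cm^{-\epsilon},\qquad n^2\tau_2^d\le Cm^{1.1},\qquad n\tau_2^d\le Cm^{-1.4}.\tag{EC.7}$$

For each $\tau_2$-pair of riders, designate one member $y$, lying in a cube $Q$. Also designate a station $s\in\mathcal M_Q$ such that some $H(s,s')$, $s'\in\mathcal M_Q$, strictly separates the pair. These choices do not use $\Pi$.

*Exceptional configurations.* We bound the expected number of each of the following by (EC.1), (EC.6), (EC.7) and Lemma EC.3.

- **(B1)** A set of $k$ riders with diameter at most $k\delta_1$. The expected number is at most $CVn(n\delta_1^d)^{k-1}\le CV$.
- **(B2)** A family of $k$ disjoint $\tau_1$-pairs whose union has diameter at most $k^2\delta_2$. The expected number is at most $CVn^2(n^2\tau_1^d\delta_2^d)^{k-1}\le CV$.
- **(B3)** Two different $\tau_2$-pairs at distance at most $\delta_3$ from each other, possibly sharing a rider. The expected number is at most $CV\big[(n^2\tau_2^d)^2\delta_3^d+n^3\tau_2^{2d}\big]\le CmV$.
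- **(B4)** For $i=1$ or $2$, a $\tau_i$-admissible set of at most $k^2$ riders, with diameter at most $1$, for which the event in Lemma EC.3(a) fails with parameters $(\tau_i,\delta_i)$. The expected number is at most $CVn^{k^2}e^{-cm^\epsilon}\le CV$.
- **(B5)** A $\tau_2$-pair whose designated $y$ and $s$ have $Z(y,s)\not\subseteq B(y,\delta_3)$. The expected number is at most $CVn^2e^{-cm^\epsilon}\le CV$.

Mark every rider that belongs to one of these configurations. The expected number of marked riders is at most $CmV$. For each marked rider $y$, add stations at $y$ and at $y\pm\rho\mathbf e_q$, $1\le q\le d$. Choose $\rho$ so small that $Z(y,y)$ contains no other rider. A marked rider is then isolated in every set containing it, and the layout still has expected size at most $CmV$.

*Elimination.* Suppose a non-empty $Y\subseteq\mathcal L$ has no isolated rider. Then $Y$ has no marked rider, so it contains none of (B1)–(B5).

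A *$\delta$-component* is a connected component of the graph on $Y$ that joins riders at distance at most $\delta$. If the event in Lemma EC.3(a) holds for a $\delta$-component $D$, then the resulting rider is isolated in $Y$. Indeed, its cell lies in $B(y,\delta)$, which misses $Y\setminus D$.

*Round 1.* Every $\delta_1$-component has fewer than $k$ riders, since otherwise a connected subset of $k$ riders would form (B1). Since (B4) is absent, the component cannot be $\tau_1$-admissible. It therefore contains a $\tau_1$-pair.

*Round 2.* Every $\delta_2$-component is a union of $\delta_1$-components. If there were $k$ or more of them, we could choose $k$ whose union is $\delta_2$-connected. That union would have fewer than $k^2$ riders and diameter at most $k^2\delta_2$, and it would contain $k$ disjoint $\tau_1$-pairs. This is (B2).

So each $\delta_2$-component has fewer than $k^2$ riders and diameter at most $k^2\delta_2\le\delta_3$. Since (B3) is absent, it contains at most one $\tau_2$-pair. Since (B4) is absent, it is not $\tau_2$-admissible. It must therefore consist of exactly two riders, forming a $\tau_2$-pair.

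*Round 3.* Now $Y$ is a union of $\tau_2$-pairs. Since (B3) is absent, they are more than $\delta_3$ apart. Take one pair, with its designated $y$ and $s$. The cell $Z(y,s)$ excludes the partner of $y$. Since (B5) is absent, it lies in $B(y,\delta_3)$ and so excludes every other pair. Finally, $|y-s|\le R-1$ is less than the consideration radius. Thus $y$ is isolated in $Y$, a contradiction.

Lemma EC.1 gives $\mathbb E\,\kappa(\mathcal L)\le CmV\le CL\phi(n)$. ∎

### Proof of Theorem 2

For part 1, condition on the layout. By (F1) and (F2), the riders have distinct signatures with probability at most
$$\exp\Big(-\frac{L(L-1)}{2(100M^2)^d}\Big)\to0.$$

For part 2, constants may also depend on $\bar r$. Dilate by the fixed factor $\Gamma$ used above. The stations form a Poisson process of intensity at least $2m$ on a cube containing $[-R,\Gamma+R]^d$, where $m=\lfloor M/(2(3\Gamma)^d)\rfloor$. We have $L/m^d\to0$.

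Keep $\epsilon$ and $k$ as before, and put
$$\delta=m^{-1-\epsilon},\qquad\tau=m^{-2+(d+1)\epsilon}.$$
Then $m(m\tau)(m\delta)^d=m^\epsilon$ and $L^2\tau^d\le m^{0.1}$ for large $L$. Each of the following has expected count tending to zero.

- Sets of $k$ riders with diameter at most $k\delta$. The bound is $CL(L\delta^d)^{k-1}$.
- Two different $\tau$-pairs within distance $1/m$. The bound is $C\big[(L^2\tau^d)^2m^{-d}+L^3\tau^{2d}\big]$.
- $\tau$-admissible sets of at most $k$ riders for which the event in Lemma EC.3(a) fails with parameters $(\tau,\delta)$. The bound is $CL^ke^{-cm^\epsilon}$.
- Pairs at some distance $t<\tau$ for which that event fails with parameters $(t,1/m)$. Such a pair is $t$-admissible, so the bound is
$$CL^2\int_0^\infty e^{-cm^2t}\,t^{d-1}\,dt\le CL^2m^{-2d}.$$

With probability tending to one, none of these occurs. Suppose then that a non-empty $Y$ has no isolated rider. By the first item, each $\delta$-component has fewer than $k$ riders, and so has diameter at most $k\delta\le1/m$. By the second and third items, it is exactly a $\tau$-pair, and these pairs are more than $1/m$ apart. The fourth item now yields an isolated rider, a contradiction. Ties have probability zero, so Lemma EC.1 applies to the layout itself. ∎

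### Proof of Proposition 2

Let $q=\lfloor L/2\rfloor$, and let $M$ be the largest integer with $dM<q$. Consider the tuples $(z_1,\dots,z_q)$ for which some layout of at most $M$ stations has every $z_i$ on a bisector or on a sphere of radius $\bar r$ about a station. They form a semialgebraic set of dimension at most $dM+(d-1)q<dq$, which is therefore nowhere dense.

Choose disjoint open balls $B_1,\dots,B_q\subset[0,1]^d$ whose product misses this set. Put two riders in each ball, and any remaining rider elsewhere. For every layout of at most $M$ stations, some ball meets no bisector and no sphere. Its two riders have the same signature. Hence $\kappa(\mathcal L)\ge M+1\ge q/d$. ∎

### Proof of Theorem 3

We use the following theorem of Ax (1971). If $y_1,\dots,y_L\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(t)(y_1,\dots,y_L,e^{y_1},\dots,e^{y_L})$ has transcendence degree at least $L$ over $\mathbb C(t)$.

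*The attractions are algebraically independent.* Since $d\ge2$, there is a line $s(t)$, parametrized by length, that misses all riders and on which they have distinct projections $a_l$. Then
$$|x_l-s(t)|=\sqrt{(t-a_l)^2+b_l^2},\qquad b_l>0.$$
Put $y_l(t)=\beta_{1,l}\big(|x_l-s(t)|-|x_l-s(0)|\big)$. Analytic continuation around $a_l+\mathrm ib_l$ changes the sign of the $l$th square root alone. So the $y_l$ are linearly independent.

The $y_l$ are algebraic over $\mathbb C(t)$, so Ax's theorem makes the $e^{y_l}$ algebraically independent. Thus no non-zero polynomial vanishes identically on $(v_1(s),\dots,v_L(s))$. Applying this to one station at a time shows that no non-zero polynomial in the $LM$ quantities $v_l(s_j)$ vanishes for all layouts.

*The logit formulas are linearly independent.* For $z\in\mathbb R^M$ and $\nu_j\ge1$, let
$$\psi_{\nu,j}(z)=\frac{z_j}{1+\nu\cdot z}.$$
Suppose that $\sum c_{\nu,j}\psi_{\nu,j}=0$. Distinct non-zero patterns $\nu$ give distinct hyperplanes $1+\nu\cdot z=0$. Multiply the relation by $1+\nu\cdot z$ and restrict to that hyperplane. This gives $\sum_jc_{\nu,j}z_j=0$ on a hyperplane that misses the origin, so every $c_{\nu,j}$ is zero.

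*The rank.* Let $q$ be the minimum in the statement, which is clearly an upper bound for the dimension. Choose any $q$ riders and any $q$ of the functions $\psi_{\nu,j}$ with $\nu\in\mathcal N$. By linear independence, the corresponding $q\times q$ minor is a non-zero rational function of the entries $v_l(s_j)$. By algebraic independence, it does not vanish for all layouts.

This minor is real-analytic on the connected set $(\mathbb R^d\setminus\mathcal L)^M$, so its zero set has measure zero. There are only countably many minors, so the conclusion holds for all $\mathcal N$ simultaneously. Finally, each station is non-empty in $K(K+1)^{M-1}$ of the patterns in $\{0,\dots,K\}^M$. This gives the last assertion. ∎
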